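# Deep Coordinatewise Medians and Recursive Estimation Without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** The recursive algorithm of Belitser and Serra (2014) moves along the vectors of a fixed orthonormal basis and tracks the center of a half-space symmetric distribution, whichever basis is used. We ask how central its target can be made by choosing the basis when there is no symmetry. We show that every distribution on $\mathbb R^d$ has, in some orthonormal basis, a coordinatewise median of half-space depth at least $1/(2d)$. The constant is optimal, even for nearly symmetric distributions, and adaptively chosen directions do not improve it as long as they stay uniformly nondegenerate. We also identify the optimal constant for the linear images of a given distribution. For log-concave distributions the optimal constant is $\sqrt2-1$ in the plane and exceeds $0.318$ in every dimension.

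**Keywords:** Centerpoint theorem; Coordinatewise median; Half-space depth; Log-concave distributions; Recursive algorithm.

**Subject Classifications:** 62H12; 62L20; 52A35.

## 1. INTRODUCTION

When multivariate data arrive sequentially, one often wants to keep a running estimate of their center without storing them. A standard measure of centrality is the half-space depth of Tukey (1975), the least probability of a closed half-space containing a given point. A half-space symmetric distribution has a point of depth at least $1/2$. An arbitrary distribution on $\mathbb R^d$ has a point of depth at least $1/(d+1)$, by the centerpoint theorem of Rado (1946).

Belitser and Serra (2014) proposed a simple recursion for tracking the center of half-space symmetric observations. An orthonormal basis is fixed, one of its vectors is drawn at each step, and the estimate moves forward or backward along that vector according to the side on which the new observation falls. Under symmetry the basis does not affect the target. Without symmetry the target is the coordinatewise median in that basis, which can be far from central. It may have depth zero; cf. Dutta et al. (2011). Even for independent standard exponential coordinates, Chernoff's bound for their sum shows that its depth is at most $(e\log 2/2)^d<0.95^d$. The basis, however, is ours to choose. *Can it always be chosen so that the target is deep, and how deep?*

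The dependence of the coordinatewise median on the axes has been studied for other purposes. Grübel (1996) averages over rotations to obtain equivariance, and Barak (2026) uses a random rotation in facility location. Closest to our question is the quarter median of Baringhaus and Grübel (2022). It is the common point of $d$ orthogonal median hyperplanes, every two of which quarter the distribution; see Makeev (2007) and the discussion in Musin (2026). In the plane it has depth at least $1/4$, because every half-plane containing it contains a quadrant. This fails already for $d=3$: for equal masses at $(1,1,1)$, $(3,-1,-1)$, $(-1,3,-1)$, and $(-1,-1,3)$, the origin is a quarter median of depth zero. To our knowledge, no positive depth guarantee for the best basis was known when $d\ge3$.

We prove that the answer is exactly $1/(2d)$. Behind this is a geometric fact: if a continuous family of hyperplanes, one in each direction, consists of hyperplanes that meet a compact convex set, then $d$ mutually orthogonal members of the family intersect inside that set. It reduces the choice of a whole basis to a question about a single median hyperplane. We show that the reduction loses nothing in the worst case over linear transformations of the data, even if the algorithm may choose its directions adaptively. The main tools are Helly's theorem, used as in Rado (1946) and Basu and Oertel (2017), and a known theorem of Borsuk–Ulam type; cf. Chan et al. (2020).

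Section 2 contains the definitions, the conditions, and the algorithm. The lemmas and theorems are stated in Section 3. Section 4 treats a drifting location, an unknown noise distribution, and a changing shape. Appendix A has the proofs for Section 3, and Appendix B has two technical lemmas.

## 2. PRELIMINARIES

Let $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere, and $\mathscr B$ for the compact set of orthonormal bases $\boldsymbol b=(b_1,\dots,b_d)$ of $\mathbb R^d$. The vector $X$ has distribution $P$. The symbol $\boldsymbol A$ always denotes an invertible $(d\times d)$-matrix, and $\boldsymbol AP$ is the distribution of $\boldsymbol AX$. For $x\in\mathbb R^d$ and $w\in\mathbb S$, put

$$H(x,w)=\{y:w^Ty\ge w^Tx\},\qquad \operatorname{depth}(x,P)=\inf_{w\in\mathbb S}P(H(x,w)).$$

For $\alpha>0$, the region $K_\alpha(P)=\{x:\operatorname{depth}(x,P)\ge\alpha\}$ satisfies

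$$K_\alpha(P)=\bigcap\{C:\ C\text{ is compact and convex},\ P(C)>1-\alpha\}.\tag{2.1}$$

Indeed, if $x$ lies outside such a $C$, then some $H(x,w)$ misses $C$. Conversely, if $P(H(x,w))<\alpha$, then the complement of $H(x,w)$ contains such a $C$. So $K_\alpha(P)$ is compact and convex, and the depth is upper semicontinuous. Clearly $K_\alpha(\boldsymbol AP)=\boldsymbol AK_\alpha(P)$.

Most of our statements use the following condition.

(A) For every $w\in\mathbb S$, the variable $w^TX$ has a unique median $m(w)$.

It holds whenever the support of $P$ is connected, and for the empirical distribution of any sample of odd size. Under (A) the function $m$ is odd. It is also continuous, since weak convergence to a law with a unique median implies convergence of the medians. Define the *median hyperplanes* and the *coordinatewise median* in the basis $\boldsymbol b$ by

$$L_w=\{x:w^Tx=m(w)\},\qquad \theta(\boldsymbol b,P)=\sum_{i=1}^dm(b_i)b_i.$$

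Our results are expressed through the depth that is available on every median hyperplane:

$$\kappa(P)=\inf_{w\in\mathbb S}\ \max_{x\in L_w}\operatorname{depth}(x,P).\tag{2.2}$$

The maximum is attained because the regions (2.1) are compact. The map $\boldsymbol A$ takes the median hyperplanes of $P$ to those of $\boldsymbol AP$, so $\kappa(\boldsymbol AP)=\kappa(P)$.

Let the observations $X_k$ and the directions $D_k\in\mathbb S$ be adapted to a filtration $\{\mathscr F_k\}$. The recursion of Belitser and Serra (2014) starts from a fixed $\hat\theta_1$ and sets

$$\hat\theta_{k+1}=\hat\theta_k+\gamma_kS_k,\qquad S_k=\big(I\{X_k\in H(\hat\theta_k,D_k)\}-1/2\big)D_k.\tag{2.3}$$

The step sizes are deterministic, with $0<\gamma_k\le\Gamma$ and $\sum_k\gamma_k=\infty$. We say that the algorithm *samples from $P$* if each $X_k$ has distribution $P$ and is independent of $(\mathscr F_{k-1},D_k)$.

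The algorithm *uses the basis $\boldsymbol b$* if $D_k$ is uniform on $\{b_1,\dots,b_d\}$ and independent of $\mathscr F_{k-1}$, as in the original procedure. We compare this with a much larger class of rules. For $\eta>0$, call the directions *$\eta$-regular* if, almost surely,

$$\mathbb E\big[(v^TD_k)^2\,\big|\,\mathscr F_{k-1}\big]\ge\eta,\qquad v\in\mathbb S,\ k\in\mathbb N.\tag{2.4}$$

**Remark 2.1.** Condition (2.4) holds with $\eta=1/d$ for a fixed basis and for directions uniform on $\mathbb S$. It also holds with $\eta=1/d$ if a new basis is selected at each step, using the whole past and full knowledge of the distribution.

## 3. MAIN RESULTS

Three lemmas precede the theorems, and all proofs are given in Appendix A. The first lemma involves no probability.

**Lemma 3.1.** *Let $m:\mathbb S\to\mathbb R$ be any continuous odd function. If a compact convex set $K$ meets the hyperplane $\{x:w^Tx=m(w)\}$ for every $w\in\mathbb S$, then $\sum_{i=1}^dm(b_i)b_i\in K$ for some $\boldsymbol b\in\mathscr B$.*

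**Lemma 3.2.** *Under (A), $\kappa(P)\ge1/(2d)$.*

**Lemma 3.3.** *Let (A) hold and $\alpha>\kappa(P)$. There exist $v\in\mathbb S$ and $\tau\in(0,1/4]$ with the following property. For every $\zeta>0$ there is a matrix $\boldsymbol A$ such that*

$$(\boldsymbol AP)(H(x,w))\le1/2-\tau\quad\text{for all }x\in K_\alpha(\boldsymbol AP)\text{ and all }w\in\mathbb S\text{ with }v^Tw\ge\zeta.$$

Lemmas 3.1 and 3.3 form an alternative. If a depth region meets all median hyperplanes, it contains a target of the algorithm. If it misses one, the distribution can be flattened so that the algorithm is pushed the same way from every point of the region.

**Theorem 3.1.** *For every distribution $P$ on $\mathbb R^d$ there exist $\boldsymbol b\in\mathscr B$ and $x\in\mathbb R^d$ such that $b_i^Tx$ is a median of $b_i^TX$ for $i=1,\dots,d$, and*

$$\operatorname{depth}(x,P)\ge\frac1{2d}.$$

*If (A) holds, then moreover*

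$$\inf_{\boldsymbol A}\ \max_{\boldsymbol b\in\mathscr B}\operatorname{depth}\big(\theta(\boldsymbol b,\boldsymbol AP),\boldsymbol AP\big)=\kappa(P).\tag{3.1}$$

The same quantity determines what the recursion can achieve.

**Theorem 3.2.** *Let $P$ be absolutely continuous and satisfy (A).*

*(i) There is a basis such that, if $\sum_k\gamma_k^2<\infty$ and the algorithm samples from $P$ using this basis, then $\hat\theta_k$ converges almost surely to a point of depth at least $\kappa(P)$.*

*(ii) For all $\eta>0$ and $\alpha>\kappa(P)$ there is a matrix $\boldsymbol A$ such that, if the algorithm samples from $\boldsymbol AP$ with any $\eta$-regular directions, then almost surely $\operatorname{depth}(\hat\theta_k,\boldsymbol AP)<\alpha$ for infinitely many $k$.*

**Theorem 3.3.** *For all $\epsilon\in(0,1)$ and $\eta>0$ there is an absolutely continuous $P$ with compact convex support that has the following properties.*

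*(i) It is within total variation distance $\epsilon$ of a centrally symmetric distribution, and $\operatorname{depth}(0,P)\ge(1-\epsilon)/2$.*

*(ii) For every $\boldsymbol b\in\mathscr B$, $\operatorname{depth}(\theta(\boldsymbol b,P),P)<1/(2d)+\epsilon$.*

*(iii) If the algorithm samples from $P$ with any $\eta$-regular directions, then almost surely $\operatorname{depth}(\hat\theta_k,P)<1/(2d)+\epsilon$ for infinitely many $k$.*

Thus $1/(2d)$ is optimal, and the guaranteed depth drops from $1/2$ to $1/(2d)$ as soon as symmetry is only approximate. Under a shape constraint the dependence on the dimension disappears.

**Theorem 3.4.** *Let $\kappa_d$ be the infimum of $\max_{\boldsymbol b}\operatorname{depth}(\theta(\boldsymbol b,P),P)$ over all $P$ with a log-concave density on $\mathbb R^d$. Then $\kappa_2=\sqrt2-1$, and for all $d\ge2$,*

$$e^{-1}-e^{-3}\le\kappa_d\le\frac d2\big(2^{1/d}-1\big).\tag{3.2}$$

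**Remark 3.1.** The left side of (3.2) is $0.3180\ldots$, and the right side decreases to $(\log2)/2=0.3465\ldots$. For $d\ge6$ the right side is below $1/e$, the depth that the mean of a log-concave distribution always has. We have not determined $\kappa_d$ for $d\ge3$.

**Remark 3.2.** Lemma 3.1 applies to other notions of centrality as well. Let $P$ satisfy (A) and have mean $\mu$ and covariance matrix $\boldsymbol\Sigma$. A median is within one standard deviation of the mean (Hotelling and Solomons, 1932), so every $L_w$ meets the ellipsoid $\{\mu+\boldsymbol\Sigma^{1/2}u:\|u\|\le1\}$. Hence, in any dimension, some coordinatewise median is within Mahalanobis distance one of the mean.

## 4. SETUPS FOR A DRIFTING DISTRIBUTION

The basis in Theorem 3.1 depends on the shape of the distribution but not on its location. The following subsections show what this means for tracking.

### 4.1. Drifting Location

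Let $X_k=\vartheta_k+\xi_k$, where $\vartheta_k$ is $\mathscr F_{k-1}$-measurable and $\xi_k\sim P$ is independent of $(\mathscr F_{k-1},D_k)$. The observations may therefore be dependent. Let $P_k$ be the conditional distribution of $X_k$ given $\mathscr F_{k-1}$, and let $F_w$ be the distribution function of $w^T\xi_1$. Besides (A), assume the following.

(B) For some positive $c,B,\delta$, every $F_w$ is $B$-Lipschitz and satisfies $|F_w(m(w)+t)-1/2|\ge c|t|$ for $|t|\le\delta$.

(C) For some $C$, $\|\hat\theta_1\|\le C$ and $\|X_k\|\le C$ almost surely for all $k$.

Use a basis with $\operatorname{depth}(\theta(\boldsymbol b,P),P)\ge\kappa(P)$. Once this basis is available, the analysis is standard. Put

$$\theta_k=\vartheta_k+\theta(\boldsymbol b,P),\quad \Delta_k=\hat\theta_k-\theta_k,\quad r_k=\mathbb E\|\Delta_k\|^2,\quad \rho_k^2=\mathbb E\|\vartheta_{k+1}-\vartheta_k\|^2.$$

By (B) the depth is $B$-Lipschitz, so

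$$\mathbb E\big(\kappa(P)-\operatorname{depth}(\hat\theta_k,P_k)\big)_+^2\le B^2r_k.\tag{4.1}$$

Expanding the square and using (2.3) gives

$$\mathbb E\big[\|\Delta_k+\gamma_kS_k\|^2\,\big|\,\mathscr F_{k-1}\big]=\|\Delta_k\|^2-2\gamma_k\psi(\Delta_k)+\gamma_k^2/4,\tag{4.2}$$

where

$$\psi(x)=\frac1d\sum_{i=1}^d(b_i^Tx)\big(F_{b_i}(m(b_i)+b_i^Tx)-1/2\big).$$

The identity (4.2) needs only (A) and the continuity of the $F_w$.

A coordinate $b_i^T\hat\theta_k$ can increase only when it is at most $C$, and decrease only when it is at least $-C$. Also $|b_i^T\theta_k|\le C$, because this is the conditional median of $b_i^TX_k$. Hence $|b_i^T\Delta_k|\le R=2C+\Gamma/2$, and (B) yields $\psi(\Delta_k)\ge\lambda\|\Delta_k\|^2$ with $\lambda=c\min\{1,\delta/R\}/d$. Now apply $\|x+y\|^2\le(1+s)\|x\|^2+(1+1/s)\|y\|^2$ with $s=\lambda\gamma_k$. Whenever $\lambda\gamma_k\le1/2$, we get

$$r_{k+1}\le(1-\lambda\gamma_k)r_k+\frac{\gamma_k^2}2+\frac{2\rho_k^2}{\lambda\gamma_k}.\tag{4.3}$$

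Suppose that $\rho_k=O(k^{-\beta})$ with $0<\beta\le3/2$. Take $\gamma_k=C_\gamma k^{-a}$, where $a=2\beta/3$ and $\lambda C_\gamma>1$. The last two terms of (4.3) are $O(k^{-2a})$, and induction gives $r_k=O(k^{-a})$. By (4.1), the depth falls short of $\kappa(P)$ by $O(k^{-\beta/3})$ in root mean square. For a static location this is $O(k^{-1/2})$.

For a Lipschitz trend sampled with frequency $n$ we have $\rho_k=O(1/n)$. The choice $\gamma_k=n^{-2/3}$ then gives a shortfall of $O(n^{-1/3})$ for $k\ge\lambda^{-1}n^{2/3}\log n$.

### 4.2. Unknown Noise Distribution

Assume (A) and (B), and suppose that we have a pilot sample from $P$ of odd size $N$. An unknown common shift of this sample is harmless. Let $\hat P$ be its empirical distribution, with medians $\hat m(w)$, and let $\hat{\boldsymbol b}$ maximize $\operatorname{depth}(\theta(\boldsymbol b,\hat P),\hat P)$.

Put $\epsilon_N=\sup_H|\hat P(H)-P(H)|$, the supremum being over closed half-spaces. These form a Vapnik–Chervonenkis class, so $\epsilon_N=O_P(N^{-1/2})$. We have $|F_w(\hat m(w))-1/2|\le\epsilon_N$. If $\epsilon_N<c\delta$, then (B) gives $|\hat m(w)-m(w)|\le\epsilon_N/c$ for all $w$. The empirical criterion therefore differs from $\operatorname{depth}(\theta(\boldsymbol b,P),P)$ by at most $(1+B\sqrt d/c)\epsilon_N$, uniformly in $\boldsymbol b$, and

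$$\operatorname{depth}\big(\theta(\hat{\boldsymbol b},P),P\big)\ge\kappa(P)-2\big(1+B\sqrt d/c\big)\epsilon_N.$$

**Remark 4.1.** This maximization is done once, after which each update costs $O(d)$ operations. Our existence proof is topological, and we do not know how to find a good basis in time polynomial in $d$.

### 4.3. Changing Shape

The assumption of a common shape cannot be dropped, since even two shapes may admit no common good basis. Let $u,v$ be orthonormal, $N\in\mathbb N$, and $0<h\le1/(6N^3)$. Let $P$ be uniform on the $2N+1$ points $jv+hj^2u$, $|j|\le N$.

If $|w^Tv|\ge Nh|w^Tu|$, the points with indices $j$ and $-j$ have projections on $w$ of weakly opposite signs, so $m(w)=0$. Otherwise $|m(w)|\le2N^2h|w^Tu|$. In both cases $|m(w)\,w^Tv|\le2N^3h^2(w^Tu)^2$. Summing over a basis shows that $x=\theta(\boldsymbol b,P)$ satisfies $|v^Tx|\le2N^3h^2$.

Suppose that $\operatorname{depth}(x,P)>1/(2N+1)$. Then $x$ lies in the plane spanned by $u$ and $v$, and $u^Tx\ge h$. For each $i$, either $|b_i^Tv|<Nh|b_i^Tu|$, or $b_i^Tx=0$, in which case $|b_i^Tu|\le2N^3h|b_i^Tv|$. So every nonzero projection of a basis vector on this plane makes an angle of at most $\arctan(2N^3h)<\pi/8$ with one of $\pm u,\pm v$.

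Consequently, no basis gives depth above $1/(2N+1)$ both for $P$ and for its rotation by $\pi/4$ in this plane. Moreover, a uniformly random basis meets the angular condition with probability tending to zero as $h\to0$. A random rotation therefore cannot replace the choice of basis.

## APPENDIX A: PROOFS OF THE RESULTS FROM SECTION 3

*Proof of Lemma 3.1.* Let $R=\max_{y\in K}\|y\|$ and $\epsilon>0$. For $w\in\mathbb S$, let $y(w)$ be the minimizer over $y\in K$ of

$$(w^Ty-m(w))^2+\epsilon^2\|y\|^2.$$

The minimizer is unique by strict convexity. It is continuous in $w$, since $K$ is compact and the objective is jointly continuous. Replacing $w$ by $-w$ does not change the objective, so $y(-w)=y(w)$. Comparison with a point of $K$ on the hyperplane gives

$$|w^Ty(w)-m(w)|\le\epsilon R.$$

Define

$$g_i(\boldsymbol b)=m(b_i)-b_i^Ty(b_d),\qquad i=1,\dots,d-1.$$

The function $g_i$ is odd in $b_i$ and even in every other vector of the basis, including $b_d$. By Lemma B.1 these functions have a common zero $\boldsymbol b$. In this basis the points $\sum_im(b_i)b_i$ and $y(b_d)\in K$ have the same first $d-1$ coordinates, and their last coordinates differ by at most $\epsilon R$.

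Since $\epsilon$ is arbitrary, the continuous function $\boldsymbol b\mapsto\operatorname{dist}(\sum_im(b_i)b_i,K)$ has infimum zero. The infimum is attained because $\mathscr B$ is compact. □

*Proof of Lemma 3.2.* Fix $w$. Let $C_1,\dots,C_d$ be compact convex sets, each of probability greater than $1-1/(2d)$. Their intersection has probability greater than $1/2$, so it is not contained in either open side of $L_w$. Being convex, it meets $L_w$.

Thus any $d$ of the sets in (2.1), for $\alpha=1/(2d)$, have a common point in $L_w$. Helly's theorem in the $(d-1)$-dimensional space $L_w$ shows that all of them do. Hence $L_w$ meets $K_{1/(2d)}(P)$. □

*Proof of Lemma 3.3.* We may assume that $K=K_\alpha(P)$ is nonempty. By (2.2) it misses some $L_v$. It is compact and convex, so after possibly replacing $v$ by $-v$ there is a $\rho>0$ with $v^Ty\ge m(v)+2\rho$ for all $y\in K$. The median is unique, so

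$$\mathbb P\big(v^TX\ge m(v)+\rho\big)=1/2-2\tau$$

for some $\tau\in(0,1/4]$.

Let $R=\max_{y\in K}\|y\|$. Given $\zeta$, choose $s>0$ so small that $\mathbb P(s(\|X\|+R)>\zeta\rho)\le\tau$, and put

$$\boldsymbol A=vv^T+s(\boldsymbol I-vv^T).$$

Every $x\in K_\alpha(\boldsymbol AP)$ equals $\boldsymbol Ay$ for some $y\in K$. Let $v^Tw\ge\zeta$. Outside the two events just considered,

$$w^T(\boldsymbol AX-x)\le(v^Tw)\,v^T(X-y)+s(\|X\|+R)<-\zeta\rho+\zeta\rho=0.$$

The two events have total probability at most $1/2-\tau$. □

*Proof of Theorem 3.1.* First assume (A). By Lemma 3.2, $\kappa(P)>0$. The compact convex set $K_{\kappa(P)}(P)$ meets every $L_w$, so by Lemma 3.1 it contains some $\theta(\boldsymbol b,P)$. The same applies to every $\boldsymbol AP$, and $\kappa(\boldsymbol AP)=\kappa(P)$. Hence the left side of (3.1) is at least $\kappa(P)\ge1/(2d)$.

For the reverse inequality, let $\alpha>\kappa(P)$ and apply Lemma 3.3 with any $\zeta\le d^{-1/2}$. For each basis $\boldsymbol b$, one of the vectors $w=\pm b_i$ has $v^Tw\ge d^{-1/2}$. The point $x=\theta(\boldsymbol b,\boldsymbol AP)$ satisfies $(\boldsymbol AP)(H(x,w))\ge1/2$, so it is not in $K_\alpha(\boldsymbol AP)$. This proves (3.1).

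Now let $P$ be arbitrary. Let $P^{(n)}$ be the distribution of $X+Z/n$, where $Z$ is an independent standard normal vector. It satisfies (A), so some $x_n=\theta(\boldsymbol b^{(n)},P^{(n)})$ lies in $K_{1/(2d)}(P^{(n)})$. By tightness and (2.1), the points $x_n$ are bounded. Pass to a subsequence along which $x_n\to x$ and $\boldsymbol b^{(n)}\to\boldsymbol b$. If $w_n\to w$, then $w_n^T(X+Z/n-x_n)\to w^T(X-x)$ almost surely, and therefore

$$P(H(x,w))\ge\limsup_nP^{(n)}(H(x_n,w_n)).$$

Taking $w_n=w$ gives the depth bound. Taking $w_n=\pm b_i^{(n)}$ shows that $b_i^Tx$ is a median of $b_i^TX$. □

*Proof of Theorem 3.2.* (i) By (3.1), it suffices to show that $\Delta_k=\hat\theta_k-\theta(\boldsymbol b,P)\to0$ almost surely when the basis $\boldsymbol b$ is used. We follow the argument of Robbins and Siegmund (1971). By (4.2),

$$\|\Delta_k\|^2+2\sum_{j<k}\gamma_j\psi(\Delta_j)+\frac14\sum_{j\ge k}\gamma_j^2$$

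is a nonnegative martingale. So, almost surely, $\sum_j\gamma_j\psi(\Delta_j)<\infty$ and $\|\Delta_k\|$ has a finite limit. The function $\psi$ is continuous and, by (A), positive away from the origin. Since $\sum_j\gamma_j=\infty$, the limit is zero.

(ii) Apply Lemma 3.3 with any $\zeta\le\tau\eta/2$. We claim that, for $x\in K_\alpha(\boldsymbol AP)$ and all $w\in\mathbb S$,

$$(v^Tw)\big[(\boldsymbol AP)(H(x,w))-1/2\big]\le\zeta-\tau(v^Tw)^2.\tag{A.1}$$

If $|v^Tw|\ge\zeta$, the lemma, applied to $w$ or $-w$, bounds the left side by $-\tau|v^Tw|$. If $|v^Tw|<\zeta$, the left side is at most $\zeta/2$, while $\tau(v^Tw)^2\le\zeta/4$. This proves (A.1).

Put $\mu_k=\mathbb E[v^TS_k|\mathscr F_{k-1}]$. By (A.1) and (2.4), $\mu_k\le-\tau\eta/2$ on the event $\{\hat\theta_k\in K_\alpha(\boldsymbol AP)\}$. Write

$$v^T\hat\theta_{k+1}=v^T\hat\theta_1+\sum_{j\le k}\gamma_j\mu_j+M_k.$$

Here $M_k$ is a martingale with $\mathbb EM_k^2\le(\Gamma/4)\sum_{j\le k}\gamma_j$. Hence $M_k/\sum_{j\le k}\gamma_j\to0$ in $L_2$, and almost surely along a subsequence. On the event that $\hat\theta_k\in K_\alpha(\boldsymbol AP)$ for all large $k$, it follows that $v^T\hat\theta_{k+1}\to-\infty$ along this subsequence, almost surely. The region is bounded, so that event has probability zero. □

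*Proof of Theorem 3.3.* Let $e_1,\dots,e_d$ be the standard basis. Let $Q$ be uniform on the union of the $2d$ disjoint cubes $\pm e_i+[-1/(4d),1/(4d)]^d$, and let $U$ be uniform on $[-2,3]^d$. Put $P_0=(1-\epsilon)Q+\epsilon U$. Its support is a cube, so (A) holds.

The set $\{x:\sum_ix_i>1/2\}$ has $Q$-probability $1/2$. Its $U$-probability exceeds $1/2$, since it contains the center of $[-2,3]^d$. So the median of the coordinate sum under $P_0$ exceeds $1/2$, and every point of the corresponding median hyperplane has a coordinate larger than $1/(2d)$. The half-space $\{x:x_i\ge1/(2d)\}$ meets only one of the $2d$ cubes. Therefore

$$\kappa(P_0)\le\frac{1-\epsilon}{2d}+\epsilon<\frac1{2d}+\epsilon.$$

Apply Lemma 3.3 to $P_0$ with $\alpha=1/(2d)+\epsilon$ and $\zeta=\min\{d^{-1/2},\tau\eta/2\}$, and set $P=\boldsymbol AP_0$. The two preceding proofs give (ii) and (iii). Property (i) holds because $\boldsymbol AQ$ is symmetric about the origin. □

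*Proof of Theorem 3.4.* Distributions with log-concave densities satisfy (A), and their class is closed under the maps $\boldsymbol A$. By (3.1), $\kappa_d$ is the infimum of $\kappa(P)$ over this class.

*The lower bound in (3.2).* We use two known facts about a log-concave density. The distribution function of each one-dimensional projection is log-concave (Prékopa, 1973). The mean has depth at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007, Lemma 5.12).

Fix $w$, let $F$ be the distribution function of $w^TX$, and put $V=F(w^TX)$. This variable is uniform on $(0,1)$. Define

$$x_w=\mathbb E[X\,|\,V>e^{-2}].$$

The conditioning restricts $X$ to a half-space of probability $1-e^{-2}$, so the conditional density is log-concave. Hence $\operatorname{depth}(x_w,P)\ge(1-e^{-2})/e$. By Jensen's inequality,

$$\log F(w^Tx_w)\ge\mathbb E[\log V\,|\,V>e^{-2}]=-1+\frac2{e^2-1}>-\log2.$$

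Thus $w^Tx_w>m(w)$. In the same way, $x_{-w}$ obeys the same depth bound and lies on the other side of $L_w$. The segment between these points crosses $L_w$, and the depth regions are convex. So $\kappa(P)\ge e^{-1}-e^{-3}$.

*The upper bound in (3.2).* Let $P$ be uniform on the simplex $\{y:y_i\ge0,\ \sum_iy_i\le1\}$, and let $t=1-2^{-1/d}$. Then $\{y:y_1=t\}$ is a median hyperplane. Both $P$ and this hyperplane are preserved by the affine maps that permute the barycentric coordinates $y_2,\dots,y_d,1-\sum_iy_i$. Averaging over these maps and using the convexity of the depth regions shows that a deepest point of the hyperplane is

$$x=\big(t,\ (1-t)/d,\ \dots,\ (1-t)/d\big).$$

The half-space $\{y:\sum_iy_i/x_i\le d\}$ contains $x$. It cuts from the positive orthant a simplex with edges $dx_i$ along the axes. Its probability is therefore at most

$$\prod_{i=1}^d(dx_i)=dt(1-t)^{d-1}=\frac d2\big(2^{1/d}-1\big).$$

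For $d=2$ this equals $\sqrt2-1$.

*The lower bound for $d=2$.* Fix a median line $L_w$ with unit direction $u$. Move the origin to a deepest point of the line, and call its depth $\alpha$. Since $\alpha>0$, the origin is interior to the convex support of $P$. We may assume that $\alpha<1/2$. Put $G(v)=P(H(0,v))$ for $v\in\mathbb S$. Then $\min G=\alpha$, $G(-v)=1-G(v)$, and $G(\pm w)=1/2$.

Suppose that every minimizer $v$ of $G$ had $v^Tu<0$. By continuity and compactness, for small $s>0$ we would have $P(H(su,v))>\alpha$ for all $v$ with $v^Tu\ge0$. The same inequality holds when $v^Tu<0$, since $H(su,v)$ is then the union of $H(0,v)$ and a strip of positive probability. The infimum over $v$ is attained, so $su$ would be deeper than the origin, a contradiction. The argument also applies to $-u$. Hence there are minimizers $w_1,w_2$ with $w_1^Tu>0>w_2^Tu$.

These vectors are not antipodal, because $\alpha<1/2$, and the shorter arc between them contains $w$ or $-w$. The maximum $p$ of $G$ on that arc is thus at least $1/2$. It is attained at an interior point of the arc, which we call $-w_0$. By Lemma B.2, $G$ is differentiable, so $w_0,w_1,w_2$ are critical points. The origin is interior to their convex hull, and $G(w_0)=1-p$. The same lemma now gives

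$$1\ge\sqrt{1-2\alpha}+2\sqrt{p-\alpha}\ge(1+\sqrt2)\sqrt{1-2\alpha},$$

that is, $\alpha\ge\sqrt2-1$. □

## APPENDIX B: TECHNICAL RESULTS

The first lemma is a special case of the Borsuk–Ulam theorem for Stiefel manifolds in Chan et al. (2020). We include a short proof by characteristic classes.

**Lemma B.1.** *Let $g_1,\dots,g_{d-1}$ be continuous real functions on $\mathscr B$. Suppose that $g_i$ changes sign when $b_i$ is replaced by $-b_i$, and is unchanged when any other vector of the basis is replaced by its negative. Then the $g_i$ have a common zero.*

*Proof.* Let $E$ be the vector bundle of rank $d-1$ over $\mathbb{RP}^{d-1}$ whose fiber over a line is its orthogonal complement. Its top Stiefel–Whitney class is nonzero (Milnor and Stasheff, 1974, §4).

Let $\mathscr M$ be the quotient of $\mathscr B$ by sign changes, and let $\pi:\mathscr M\to\mathbb{RP}^{d-1}$ send a basis to the line through $b_d$. This is the bundle of splittings of $E$ into orthogonal lines. It is an iterated projective bundle, so $\pi^*$ is injective in cohomology modulo 2 by the Leray–Hirsch theorem. Thus $\pi^*E$ has nonzero top class, and each of its continuous sections vanishes somewhere.

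The vector $\sum_{i<d}g_i(\boldsymbol b)b_i$ is orthogonal to $b_d$ and invariant under all sign changes, so it defines such a section. □

The second lemma is a weighted relative of the classical Winternitz bound $4/9$, which corresponds to three equal values of $G$.

**Lemma B.2.** *Let $P$ have a log-concave density $f$ on $\mathbb R^2$, with the origin interior to its support. Then $G(w)=P(H(0,w))$ is continuously differentiable on $\mathbb S$. Let $w_0,w_1,w_2$ be critical points of $G$ whose convex hull has the origin in its interior. If $\nu_j=1-G(w_k)-G(w_l)>0$ whenever $\{j,k,l\}=\{0,1,2\}$, then*

$$\sqrt{\nu_0}+\sqrt{\nu_1}+\sqrt{\nu_2}\le1.$$

*Proof.* Put $g(0)=0$ and

$$g(x)=\Big(2\int_0^\infty rf(rx)\,dr\Big)^{-1/2},\qquad x\ne0.$$

This function is finite and positively homogeneous. It is convex by a theorem of Ball (1988); see Brazitikos et al. (2014, Section 2.5) for densities that need not be even. Let $M=\{x:g(x)\le1\}$. By polar coordinates, $P(C)$ equals the area of $M\cap C$ for every cone $C$ with apex at the origin. In particular, the derivative of $G$ at $w$ is $\pm(g(u)^{-2}-g(-u)^{-2})/2$, where $u$ is a unit vector orthogonal to $w$. So $g(u)=g(-u)$ at a critical point.

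Rotate each $w_j$ counterclockwise by $\pi/2$ and rescale it to obtain $z_j$ with $g(z_j)=g(-z_j)=1$. Put $a_j=|\det(z_k,z_l)|/2>0$. The $z_j$ are positively dependent, so

$$a_0z_0+a_1z_1+a_2z_2=0.\tag{B.1}$$

Subadditivity of $g$ gives $\beta_j:=a_k+a_l-a_j\ge0$.

The cone $C_j=H(0,w_k)\cap H(0,w_l)$ is generated by $z_k,-z_l$ or by $-z_k,z_l$. So $M\cap C_j$ contains a triangle of area $a_j$, and $P(C_j)\ge a_j$. By inclusion–exclusion, $P(-C_j)-P(C_j)=\nu_j$. The six cones $\pm C_j$ tile the plane and $\sum_ja_j=\sum_j\beta_j$. Hence

$$1\ge\sum_j\nu_j+2\sum_j\beta_j.\tag{B.2}$$

Next we bound $P(-C_j)$ from above. Let $u=\pm z_k$ and $v=\mp z_l$ be the generators of $-C_j$. By (B.1), $g(\pm(a_ku-a_lv))=a_j$. Let $x=su+tv\in M$ with $s,t\ge0$. Apply $g$ to the identity

$$(s+ta_k/a_l)u=x+(t/a_l)(a_ku-a_lv),$$

and to the corresponding identity for $v$. Subadditivity gives

$$s+t\,\frac{a_k-a_j}{a_l}\le1,\qquad t+s\,\frac{a_l-a_j}{a_k}\le1.$$

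If $\beta_j>0$, these inequalities confine $x$ to the possibly degenerate quadrilateral with vertices

$$0,\qquad u,\qquad \frac{a_k\beta_ku+a_l\beta_lv}{a_j\beta_j},\qquad v.$$

Its area is $(a_k\beta_k+a_l\beta_l)/\beta_j=a_j+\beta_k\beta_l/\beta_j$. Since $P(C_j)\ge a_j$, we obtain

$$\nu_j\beta_j\le\beta_k\beta_l,\tag{B.3}$$

which is trivially true for $\beta_j=0$ as well.

In fact no $\beta_j$ vanishes. Otherwise $\beta_k=2a_l>0$, and (B.3) for the index $k$ would give $\nu_k\le0$. Multiplying (B.3) for the indices $k$ and $l$ and cancelling $\beta_k\beta_l$ now yields $\beta_j\ge\sqrt{\nu_k\nu_l}$. Substituting this into (B.2) gives $1\ge(\sum_j\sqrt{\nu_j})^2$. □
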